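# Sharp Regularization Bias and Dimension-Free Hamiltonian Monte Carlo for General Log-concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler for strongly log-concave distributions is usually extended to a general log-concave target by adding $\lambda\|x\|^2/2$ to the potential. We determine the worst-case 2-Wasserstein bias of this step up to universal constants, for every $\lambda$ and every bound on the second-moment matrix. When that bound is the identity and $\lambda\le1$, the bias passes through three regimes, $\lambda d^{1/2}$, $\lambda^2d$ and $(\lambda d)^{1/2}$. The bound in use so far is $\lambda^{1/2}d$. For symmetric targets the last regime becomes $\lambda^{3/4}d^{1/2}$, which is again sharp. As a consequence, regularized stochastic variance-reduced Hamiltonian Monte Carlo reaches any fixed accuracy per coordinate with a gradient complexity independent of the dimension, provided the covariance is bounded and the mean is known to that accuracy. Without the regularizer, the same algorithm can need $\Omega(\sqrt d)$ iterations.

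## 1 Introduction

Gradient-based Markov chain Monte Carlo is a standard tool for sampling from a density $\pi\propto e^{-f}$ on $\mathbb R^d$. Many such methods discretize the Hamiltonian, or underdamped Langevin, dynamics

$$
dV_t=-\gamma V_t\,dt-u\nabla f(X_t)\,dt+\sqrt{2\gamma u}\,dB_t,\qquad dX_t=V_t\,dt. \tag{1.1}
$$

For strongly convex $f$ and suitable $\gamma,u$, these dynamics contract in 2-Wasserstein distance (Cheng et al., 2018). Zou, Xu and Gu (2018) combined them with variance reduction for finite sums $f=n^{-1}\sum_if_i$, and called the resulting algorithm SVR-HMC.

When $f$ is only convex, they follow Dalalyan (2017) and run the algorithm on

$$
\pi_\lambda\propto\exp\big(-f(x)-\lambda\|x\|^2/2\big).
$$

They prove $\mathcal W_2(\pi,\pi_\lambda)\le\frac12(\lambda\,\mathbb E_\pi\|x\|^4)^{1/2}$. If $\mathbb E_\pi\|x\|^4=O(d^2)$, accuracy $\epsilon$ then calls for $\lambda\asymp\epsilon^2/d^2$, and the gradient complexity is

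$$
\tilde O\big(n+d^{11/2}/\epsilon^6+d^{11/3}n^{2/3}/\epsilon^4\big). \tag{1.2}
$$

The bias bound fixes $\lambda$, and therefore the condition number faced by any sampler used in this reduction. It also leaves unclear whether the regularizer helps the algorithm or only its analysis. We ask:

**How far does the regularizer really move the target, and does the sampler need it?**

**Our Contributions.** Suppose $\mathbb E_\pi[xx^\top]\preceq\Sigma$.

- We determine the largest possible value of $\mathcal W_2(\pi,\pi_\lambda)$ for every $\Sigma$ and $\lambda$, with no logarithmic loss (Theorem 4.2). The lower bounds hold for smooth potentials.
- We show that the worst bias is a shift of the mean. After centering, and in particular for symmetric targets, the exponent $1/2$ of $\lambda$ improves to $3/4$ and no further (Theorem 4.3).
- For $\Sigma=I$ and $O(1)$-smooth components, we show that SVR-HMC reaches error $\delta\sqrt d$ with $O\big((n+\delta^{-5}+n^{2/3}\delta^{-10/3})\log(2/\delta)\big)$ component gradients (Corollary 4.7). At this accuracy (1.2) is $\tilde O(n+d^{5/2}\delta^{-6}+d^{5/3}n^{2/3}\delta^{-4})$. To our knowledge, this is the first dimension-free Wasserstein guarantee for general log-concave targets from a point start.
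- We exhibit a target in the same class on which the unregularized algorithm needs $\Omega(\sqrt d)$ iterations, for every friction and every sufficiently small step size (Theorem 4.9).

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The law of $x_k$ is $P(x_k)$, and $\nu^\circ$ is the translate of $\nu$ with mean zero. A law is isotropic if it has mean zero and identity covariance. The letters $c,C$ denote positive universal constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide only such constants. We put $a\wedge b=\min\{a,b\}$.

## 2 Related Work

Dalalyan (2017) analyzed quadratic regularization in total variation, and Zou et al. (2018) did so in $\mathcal W_2$. Dalalyan, Karagulyan and Riou-Durand (2022) gave bounds in every $\mathcal W_q$. For $q=2$ theirs is $O(\lambda^{1/2}\mathbb E_\pi\|x\|^2)$, the same order as that of Zou et al. Karagulyan and Dalalyan (2020) let the penalty vanish over time. The resulting sampling guarantees are governed by the trace of the second-moment matrix, so they grow polynomially in $d$ for isotropic targets.

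The curve $\lambda\mapsto\pi_\lambda$ also appears in convex geometry, under the name Gaussian cooling. The closest work to ours is Kook and Vempala (2026), who bound the variance of $\|x\|^2$ along this curve in order to design annealing schedules. Our Lemma A.2 is a version of their estimate and uses their argument. Combined with Talagrand's inequality, it gives the branch $s/\sqrt\lambda$ of our upper bound. The other branch, the exponent $3/4$ and the matching lower bounds need further arguments. Kook and Vempala also recall that the covariance can grow along the curve, by an example of Bizeul. Our lower bounds exploit the same instability. Brazitikos and Milman (2026) use these tilts to prove small-ball estimates.

For strongly log-concave finite sums, Hu, Huang and Huang (2021) improved the rate of SVR-HMC, and Chen, Chewi, Daskalakis and Rakhlin (2026) obtained high accuracy with $\tilde O(n+\kappa\sqrt{nd})$ gradients. With full gradients, the dependence on dimension has been reduced to $d^{1/5}$ (Chen, Chewi, Lu and Zhang, 2026) and to $d^{o(1)}$ (OpenAI, 2026). Guo et al. (2026) extend the latter to targets satisfying a Poincaré inequality, with a separate cost for initialization. These methods address much finer accuracy than ours, and their bounds grow with $d$.

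Table 1 compares the bias bounds.

*Table 1. Worst-case order of $\mathcal W_2(\pi,\pi_\lambda)$ when $\mathbb E_\pi[xx^\top]\preceq I$ and $\lambda\le1$.*

| Source | Targets | Bias | Transitions in $\lambda$ |
|---|---|---|---|
| Zou et al. (2018); Dalalyan et al. (2022) | log-concave | $O(\lambda^{1/2}d)$ | none |
| Theorem 4.2 | log-concave | $\Theta\big(\lambda\sqrt d+(\lambda^2d\wedge\lambda^{1/2}\sqrt d)\big)$ | $d^{-1/2},\ d^{-1/3}$ |
| Theorem 4.3 | symmetric log-concave | $\Theta\big(\lambda\sqrt d+(\lambda^2d\wedge\lambda^{3/4}\sqrt d)\big)$ | $d^{-1/2},\ d^{-2/5}$ |

## 3 The Regularized Algorithm

We study the algorithm of Zou et al. (2018) and change only its parameters.

**Algorithm 1 (SVR-HMC with regularizer $\lambda\ge0$).** Start from $x_0=v_0=0$. For $k=0,\dots,K-1$:

1. If the epoch length $m$ divides $k$, set $\tilde x=x_k$ and compute $\nabla f(\tilde x)$.
2. Draw $i_k$ uniformly from $\{1,\dots,n\}$ and set $g_k=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(\tilde x)+\nabla f(\tilde x)+\lambda x_k$.
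3. Set $x_{k+1}=x_k+\eta v_k+\epsilon_k^x$ and $v_{k+1}=(1-\gamma\eta)v_k-\eta ug_k+\epsilon_k^v$.

Return $x_K$.

The Gaussian terms are independent of the indices. They can be represented as

$$
\epsilon_k^v=\sqrt{2\gamma u}\int_0^\eta e^{-\gamma(\eta-r)}dB_{k\eta+r},\qquad
\epsilon_k^x=\sqrt{2\gamma u}\int_0^\eta\frac{1-e^{-\gamma(\eta-r)}}{\gamma}\,dB_{k\eta+r}. \tag{3.1}
$$

Their variances per coordinate are at most $2\gamma u\eta$ and $2\gamma u\eta^3/3$, respectively.

## 4 Main Theory

### 4.1 Bias of the Regularized Distribution

**Assumption 4.1 (Second moment).** The density $\pi$ is log-concave and $\mathbb E_\pi[xx^\top]\preceq\Sigma$. We denote this class by $\mathcal P(\Sigma)$.

Let $\sigma^2=\sigma_1^2\ge\dots\ge\sigma_d^2>0$ be the eigenvalues of $\Sigma$, and define

$$
s=\Big(\sum_{i=1}^d(\lambda\sigma_i^2)\wedge(\lambda\sigma_i^2)^2\Big)^{1/2}.
$$

Then $s\le\lambda\|\Sigma\|_F$, with equality when $\lambda\sigma^2\le1$.

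**Theorem 4.2.** For every $\Sigma\succ0$ and $\lambda>0$,

$$
\sup_{\pi\in\mathcal P(\Sigma)}\mathcal W_2(\pi,\pi_\lambda)\asymp\min\Big\{\sigma(s+s^2),\ \frac{s}{\sqrt\lambda}\Big\}.
$$

The second upper bound holds in the explicit form $\mathcal W_2(\pi,\pi_\lambda)\le s\sqrt{5/\lambda}$. The lower bound is attained by a target whose potential is $5/\sigma_d^2$-smooth.

**Theorem 4.3.** If $\lambda\sigma^2\le1$, then every $\pi\in\mathcal P(\Sigma)$ satisfies

$$
\mathcal W_2(\pi^\circ,\pi_\lambda^\circ)\lesssim\min\Big\{\sigma(s+s^2),\ \frac{\sigma^{1/2}s}{\lambda^{1/4}}\Big\}.
$$

In particular, this bounds $\mathcal W_2(\pi,\pi_\lambda)$ when $\pi$ is symmetric about the origin. For $\Sigma=\sigma^2I$, the bound is attained up to a constant by a symmetric target with a $5/\sigma^2$-smooth potential.

**Remark 4.4.** Let $\Sigma=I$, fix a small $\delta$, and let $d$ be large. The largest regularizer that guarantees bias $\delta\sqrt d$ has order $\delta^2$ in general and order $\delta^{4/3}$ under symmetry. The earlier bounds allow only $\delta^2/d$.

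### 4.2 SVR-HMC with and without the Regularizer

**Assumption 4.5 (Smoothness and convexity).** Each $\nabla f_i$ is $L$-Lipschitz, the average $f$ is convex, and $e^{-f}$ is integrable.

We need a convergence bound in which the dependence on $\lambda$ is explicit and no logarithm of $d$ is hidden.

**Theorem 4.6.** Under Assumption 4.5, let $\lambda>0$, $\bar L=L+\lambda$, $\kappa=\bar L/\lambda$ and $M=\mathbb E_\pi\|x\|^2$. Set $\gamma=2$ and $u=1/\bar L$. If $\eta\le1/6$, $m\eta\le\kappa$ and $m^2\eta^3\le1/8$, then

$$
\mathcal W_2^2(P(x_K),\pi_\lambda)\le3Me^{-K\eta/(4\kappa)}+\frac d{\bar L}\big(560\kappa^2\eta^2+16\kappa m^2\eta^3\big).
$$

Consequently, if $\epsilon^2\lambda\le d$, then $\mathcal W_2(P(x_K),\pi_\lambda)\le\epsilon$ is achieved with gradient complexity

$$
O\Big(\Big[n+\frac{\kappa^2(d/\bar L)^{1/2}}{\epsilon}+\frac{\kappa n^{2/3}(d/\lambda)^{1/3}}{\epsilon^{2/3}}\Big]\log\Big(2+\frac M{\epsilon^2}\Big)\Big). \tag{4.1}
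$$

**Corollary 4.7.** Under Assumption 4.5, let $\delta\in(0,1)$. Suppose that $\mathbb E_\pi[(x-b)(x-b)^\top]\preceq\sigma^2I$ for some possibly unknown $b$ with $\|b\|\le\delta\sigma\sqrt d/4$. Put $\chi=L\sigma^2$ and $\lambda=\delta^2/(80\sigma^2)$. Then Algorithm 1 achieves $\mathcal W_2(P(x_K),\pi)\le\delta\sigma\sqrt d$ with

$$
O\Big(\big[n+\chi^{3/2}\delta^{-5}+\chi n^{2/3}\delta^{-10/3}\big]\log(2/\delta)\Big)
$$

component gradients. If $\pi$ is symmetric about the origin, the choice $\lambda=c\delta^{4/3}/\sigma^2$ replaces the bracket by $n+\chi^{3/2}\delta^{-11/3}+\chi n^{2/3}\delta^{-22/9}$.

**Remark 4.8.** Corollary 4.7 assumes more than the condition $\mathbb E_\pi\|x\|^4=O(d^2)$ of Zou et al. Under that condition alone, $\sigma^2=O(d)$ and $s=O(\lambda d)$, so the bias is $O(\lambda d^{3/2})$ for $\lambda\le1/d$. Take $L$ constant, $\epsilon\le1$ and $\lambda\asymp\epsilon/d^{3/2}$. Then (4.1) improves (1.2) to $\tilde O(n+d^{7/2}/\epsilon^3+d^{7/3}n^{2/3}/\epsilon^2)$.

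The next theorem shows that the regularizer is responsible for the dimension-free rate.

**Theorem 4.9.** There is a universal $c>0$ with the following property. For all sufficiently large $d$, there is a convex $4$-smooth $f$ with $\pi\in\mathcal P(I)$ such that Algorithm 1, run with $f_1=\dots=f_n=f$ and $\lambda=0$, satisfies

$$
\mathcal W_2(P(x_K),\pi)\ge c\sqrt d\qquad\text{for all }K\le c\sqrt{d/(u\eta^2)}.
$$

This holds for all $\gamma,u,\eta>0$ with $\gamma\eta\le1$ and $u\eta^2\le c$.

## 5 Worst-Case Targets

This section describes the targets behind the lower bounds. We report no numerical experiments.

### 5.1 Targets That Amplify the Regularizer

The regularizer slightly shrinks many Gaussian coordinates $y$. Their squared norm is concentrated, so a convex potential can detect this change and respond by altering the law of a few other coordinates $t$.

**Lemma 5.1 (Switching).** Let $\lambda,w_1,\dots,w_{d'}\in(0,1]$, and suppose $\bar s:=\lambda(\sum_iw_i^2)^{1/2}\ge48$. Let $U_0,U_1$ be continuous convex functions on a convex body $\mathcal K\subset\mathbb R^p$, with $|U_0-U_1|\le\bar s^2/96$. Define probability laws on $\mathcal K$ by

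$$
\mu_0\propto e^{-U_0(t)},\qquad\mu_1\propto e^{-U_1(t)-\lambda\|t\|^2/2}.
$$

For a suitable $R$, the convex potential

$$
f(t,y)=\sum_i\frac{y_i^2}{2w_i}+\max\Big\{U_0(t)+\frac\lambda2\Big(\frac{\|y\|^2}2-R\Big),\ U_1(t)\Big\},\qquad t\in\mathcal K,
$$

has two properties.

1. $\pi\le2\,\mu_0\otimes\mathsf N$, where $\mathsf N$ is a centered Gaussian with covariance at most $\operatorname{diag}(w_i)$.
2. The $t$-marginal of $\pi_\lambda$ is at least $\mu_1/2$.

The lemma explains the exponents. It provides a budget of order $s^2$ for changing the potential of $t$. Moving one exponential coordinate a distance $\tau$ against the regularizer costs $\tau+\lambda\tau^2$, which permits $\tau\asymp s^2\wedge(s/\sqrt\lambda)$.

Symmetry forbids such a shift. One can instead spread $p$ coordinates to width $\tau\le\lambda^{-1/2}$, at cost $p\tau$. This gives distance $\sqrt p\,\tau\asymp s\sqrt\tau$.

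### 5.2 A Target That Traps the Unregularized Sampler

Let $x=(t,y)\in\mathbb R\times\mathbb R^{D}$ with $D=d-1$, and put

$$
f(x)=2\log\cosh t+\|y\|^2+\psi(z(x)),\qquad z(x)=\tfrac65\sqrt D-\sqrt{D+\|y\|^2}-t. \tag{5.1}
$$

Here $\psi(0)=0$ and $\psi'(z)=\max\{z,0\}\wedge\sqrt D$. The last term of $f$ vanishes at typical points of $\pi$. At the origin, however, $\|y\|$ is atypically small, and this term pushes $t$ a distance of order $\sqrt d$. The force that brings $t$ back is bounded by $2$.

## 6 Conclusions and Future Work

We determined the worst-case Wasserstein bias of quadratic regularization. It is small enough to make SVR-HMC dimension-free at fixed accuracy per coordinate, which the unregularized algorithm is not. We do not claim that the powers of $\delta$ in Corollary 4.7 are optimal among all algorithms. Two further questions remain open here: the cost of locating the mean when it is unknown, and the sharp symmetric bias for a general spectrum.

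## A Proof of Main Theory

We use the following known results.

**Lemma A.1.** Let $\rho$ be a log-concave density on $\mathbb R^p$, and let $\nu$ be a probability measure.

- **(a)** (Letwin, 2026, Theorem 1.2.) If $\rho$ is isotropic and $N$ is symmetric, then $\operatorname{Var}_\rho(z^\top Nz)\le8\|N\|_F^2$.
- **(b)** (Bizeul, Klartag and Lehec, 2026, Theorem 1.1, building on a criterion of Song and Zhang.) If $\rho$ is isotropic, its Poincaré constant is at most $C$. Since $\mathcal W_2(\nu,\rho)\le2\|\nu-\rho\|_{\dot H^{-1}(\rho)}$ (Peyre, 2018), it follows that $\mathcal W_2^2(\nu,\rho)\lesssim\chi^2(\nu\|\rho)$.
- **(c)** (Klartag and Lehec, 2025.) There is a universal $C_1$ such that $\sup\rho\le C_1^p(\det\operatorname{Cov}\rho)^{-1/2}$.
- **(d)** (Brascamp and Lieb, 1976; Otto and Villani, 2000.) If $\rho$ is $\lambda$-strongly log-concave, then $\operatorname{Cov}\rho\preceq I/\lambda$ and
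$$
\frac\lambda2\mathcal W_2^2(\nu,\rho)\le\mathrm{KL}(\nu\|\rho)\le\frac1{2\lambda}\mathbb E_\nu\Big\|\nabla\log\frac{d\nu}{d\rho}\Big\|^2.
$$

The first statement of Corollary 4.7 needs only (a) and (d). The lower bounds need none of these results.

### A.1 Proof of the Upper Bounds in Theorems 4.2 and 4.3

We first state three lemmas, which are proved in Appendix B. Let

$$
J=\mathrm{KL}(\pi\|\pi_\lambda)+\mathrm{KL}(\pi_\lambda\|\pi).
$$

**Lemma A.2.** If $\pi\in\mathcal P(\Sigma)$, then $J\le\frac52s^2$.

Let $A=\operatorname{Cov}\pi\preceq\sigma^2I$ and $z=A^{-1/2}(x-\mathbb E_\pi x)$. When $x\sim\pi_r$, denote the law, mean and covariance of $z$ by $\rho_r$, $\beta_r$ and $P_r$. Let $\nu_r$ be the image of $\rho_r$ under $\Phi_r(z)=P_r^{-1/2}(z-\beta_r)$. Each $\nu_r$ is isotropic and log-concave, and $\nu_0=\rho_0$.

**Lemma A.3.** We have

$$
\|\log P_\lambda\|_F^2\le8J,\qquad\|\beta_\lambda\|\lesssim\sqrt J+J,\qquad\mathcal W_2(\nu_0,\nu_\lambda)\lesssim\sqrt J.
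$$

**Lemma A.4.** There is a universal $a_0>1$ such that, for every $a\ge a_0$, at most $CJ/\sqrt a$ eigenvalues of $P_\lambda$ are greater than or equal to $a$.

*Proof of the upper bounds.* Lemmas A.1(d) and A.2 give $\mathcal W_2^2(\pi,\pi_\lambda)\le2J/\lambda\le5s^2/\lambda$.

Let $(Z,Z')$ be an optimal coupling of $\nu_0$ and $\nu_\lambda$. Then $A^{1/2}Z\sim\pi^\circ$ and $A^{1/2}P_\lambda^{1/2}Z'\sim\pi_\lambda^\circ$. Since $Z'$ is isotropic,

$$
\mathcal W_2(\pi^\circ,\pi_\lambda^\circ)\le\sigma\mathcal W_2(\nu_0,\nu_\lambda)+\|A^{1/2}(P_\lambda^{1/2}-I)\|_F. \tag{A.1}
$$

Let $e_i$ be orthonormal eigenvectors of $P_\lambda$, with eigenvalues $a_i$. The square of the last term is $\sum_i(\sqrt{a_i}-1)^2e_i^\top Ae_i$.

If $a_i<a_0$, then $(\sqrt{a_i}-1)^2\le\frac{a_0}4\log^2a_i$. By Lemma A.3, these indices contribute at most $2a_0\sigma^2J$.

For the other indices, put $\theta=\lambda\sigma^2$. Lemma A.1(d) gives $\|A^{1/2}P_\lambda^{1/2}\|^2=\|\operatorname{Cov}\pi_\lambda\|\le1/\lambda$. Therefore

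$$
(\sqrt{a_i}-1)^2e_i^\top Ae_i\le\|A^{1/2}P_\lambda^{1/2}e_i\|^2\le\sigma^2(a_i\wedge\theta^{-1}).
$$

Let $N(a)=\#\{i:a_i\ge\max(a,a_0)\}$. By Lemma A.4, $N(a)\le CJ/\sqrt a$ for all $a>0$. Being an integer, $N(a)$ vanishes when $\sqrt a>CJ$. These indices thus contribute at most

$$
\sigma^2\int_0^{1/\theta}N(a)\,da\lesssim\sigma^2J\,(J\wedge\theta^{-1/2}).
$$

Substituting into (A.1) and using $J\lesssim s^2$, we obtain for every $\lambda$

$$
\mathcal W_2(\pi^\circ,\pi_\lambda^\circ)\lesssim\sigma s\,\big(1+(s\wedge\theta^{-1/4})\big).
$$

For $\theta\le1$, this is the bound of Theorem 4.3. The means of $\pi$ and $\pi_\lambda$ differ by at most $\sigma\|\beta_\lambda\|\lesssim\sigma(s+s^2)$. Adding this gives the remaining upper bound of Theorem 4.2. ∎

### A.2 Proof of the Lower Bounds in Theorems 4.2 and 4.3

After rotating and rescaling, we may assume that $\Sigma$ is diagonal and $\sigma=1$. The next lemma makes our examples smooth.

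**Lemma A.5.** Let $\lambda\le1$, $\omega=\sigma_d^2$ and $\pi\in\mathcal P(4\Sigma)$. Put

$$
\alpha=(1+\lambda\omega/5)^{-1}\in[5/6,1],\qquad\lambda'=\alpha\lambda/5.
$$

Let $\hat\pi$ be the law of $(x+\sqrt\omega Z)/\sqrt5$, where $x\sim\pi$ and $Z$ is an independent standard Gaussian. Then $\hat\pi\in\mathcal P(\Sigma)$, and its potential is $5/\omega$-smooth. Moreover, $\hat\pi_\lambda$ is the law of $(\alpha x'+\sqrt{\alpha\omega}Z)/\sqrt5$, where $x'\sim\pi_{\lambda'}$ is independent of $Z$.

We also record a Gaussian computation. Given weights $w_i\in(0,1]$, put

$$
F^2=\sum_iw_i^2,\qquad Q(y)=\frac{\|y\|^2}2,\qquad\mathsf N_r=\bigotimes_i\mathcal N\Big(0,\frac{w_i}{1+rw_i}\Big),\qquad M_r=\mathbb E_{\mathsf N_r}Q.
$$

Then, for $r,h\ge0$,

$$
\operatorname{Var}_{\mathsf N_r}Q\le\frac{F^2}2,\qquad M_r-M_{r+h}=\frac h2\sum_i\frac{w_i^2}{(1+rw_i)(1+(r+h)w_i)}. \tag{A.2}
$$

*Proof of the lower bound in Theorem 4.2.* First let $\lambda\le1$. Write $B(\lambda)=(s+s^2)\wedge(s/\sqrt\lambda)$, where $s=\lambda\|\Sigma\|_F$. Note that $B(\lambda)\ge s$ and $B(\lambda')\asymp B(\lambda)$.

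Let $F_0$ be a large universal constant. If $\|\Sigma\|_F\le F_0$, then $B(\lambda)\lesssim\lambda$. In this case the target $\mathcal N(0,\Sigma)$ suffices, because its bias is at least $1-(1+\lambda)^{-1/2}\ge\lambda/4$.

Otherwise write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ and take the weights $\sigma_2^2,\dots,\sigma_d^2$. Then $\bar s=\lambda F\in[s/2,s]$. We claim that some $\pi\in\mathcal P(4\Sigma)$ satisfies

$$
|\mathbb E_\pi t|\le2,\qquad|\mathbb E_{\pi_\lambda}t-\mathbb E_\pi t|\ge cB(\lambda), \tag{A.3}
$$

where $c$ does not depend on $F_0$.

**Case I: $\bar s\ge240$.** Let $\tau=\frac{\bar s^2}{200}\wedge\frac{\bar s}{15\sqrt\lambda}$, so that $\tau\ge16$. Apply Lemma 5.1 with $\mathcal K=[0,\tau]$, $U_0(t)=t$ and $U_1(t)=-\lambda\tau t$. This is allowed because $\tau+\lambda\tau^2\le\bar s^2/96$.

The law $\mu_0$ is a truncated exponential, so $\mathbb E_\pi t\le2$ and $\pi\in\mathcal P(4\Sigma)$. The density of $\mu_1$ is nondecreasing on $[0,\tau]$, so $\mathbb E_{\pi_\lambda}t\ge\frac12\mathbb E_{\mu_1}t\ge\tau/4$. The shift is therefore at least $\tau/8\gtrsim B(\lambda)$.

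**Case II: $\bar s<240$.** Let $\xi(y)=(Q(y)-M_{1/F})/F$. Take the potential $t+\sum_iy_i^2/(2w_i)$ on the convex set $\{t\ge\xi(y)\}$. Under $\pi$ we have $y\sim\mathsf N_{1/F}$, and $t-\xi(y)$ is an independent standard exponential. Hence $\mathbb Et=1$, $\mathbb Et^2\le5/2$ and $\mathbb E[ty]=0$, so $\pi\in\mathcal P(4\Sigma)$.

We apply the regularizer in two stages. The factor $e^{-\lambda Q}$ changes the law of $y$ to $\mathsf N_{1/F+\lambda}$ and preserves the independent exponential. By (A.2), it lowers $\mathbb Et$ by an amount in $[\bar s/12,\bar s/2]$. After this stage $t$ is log-concave with $\mathbb Et^2\le C$, and so $\mathbb Et^4\le C$.

Next multiply by $e^{-rt^2/2}$, with $r$ increasing from $0$ to $\lambda$. The even moments of $t$ decrease in $r$, so $|\partial_r\mathbb Et|=\frac12|\operatorname{Cov}(t,t^2)|\le C$. The total shift is at least $\bar s/12-C\lambda$, which exceeds $\bar s/24$ when $F_0$ is large. This proves (A.3).

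Now take the target given by (A.3) at the parameter $\lambda'$, and apply Lemma A.5. Comparing means gives

$$
\sqrt5\,\mathcal W_2(\hat\pi,\hat\pi_\lambda)\ge|\alpha\mathbb E_{\pi_{\lambda'}}t-\mathbb E_\pi t|\ge\tfrac56cB(\lambda')-\tfrac25\lambda\gtrsim B(\lambda).
$$

The last step uses $B(\lambda)\ge\lambda F_0$ with $F_0$ large.

Finally, let $\lambda>1$. The square of the desired bound is

$$
\frac{s^2}\lambda=\sum_{\lambda\sigma_i^2>1}\sigma_i^2+\lambda\sum_{\lambda\sigma_i^2\le1}\sigma_i^4.
$$

The Gaussian $\mathcal N(0,\Sigma)$ has squared bias $\sum_i\sigma_i^2\big(1-(1+\lambda\sigma_i^2)^{-1/2}\big)^2$, which is at least a constant times the first term. If the second sum is nonempty, apply the case already proved to the matrix with eigenvalues $\sigma_i^2\wedge\lambda^{-1}$. This matrix is dominated by $\Sigma$ and has the same smallest eigenvalue. It yields a squared bias at least a constant times the second term. ∎

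*Proof of the lower bound in Theorem 4.3.* Here $\Sigma=I$, $\lambda\le1$ and $s=\lambda\sqrt d$. Put

$$
d'=\lceil d/2\rceil,\qquad\bar s=\lambda'\sqrt{d'}\asymp s,\qquad\tau=(\bar s^2/96)\wedge(\lambda')^{-1/2}.
$$

If $\tau<24$, the claimed bound has order $s$, and the standard Gaussian has bias at least $s/4$.

Otherwise $\bar s\ge48$. Let $p=\lfloor\bar s^2/(96\tau)\rfloor$, so that $1\le p\le d-d'$. Apply Lemma 5.1 at the parameter $\lambda'$, with

$$
w_i=1,\qquad\mathcal K=[-\tau,\tau]^p,\qquad U_0(t)=\sum_j|t_j|,\qquad U_1=0.
$$

Fill the remaining coordinates with independent standard Gaussians. The resulting $\pi$ is symmetric and belongs to $\mathcal P(4I)$. Since $\lambda'\tau^2\le1$, each coordinate of $\mu_1$ has second moment at least $e^{-1/2}\tau^2/3$. Thus $\mathbb E_{\pi_{\lambda'}}\|t\|^2\ge p\tau^2/10$.

Apply Lemma A.5, which preserves symmetry. Comparing the $L^2$ norms of $t$ gives

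$$
\sqrt5\,\mathcal W_2(\hat\pi,\hat\pi_\lambda)\ge\tfrac56\sqrt{p\tau^2/10}-\sqrt{5p}\ge\sqrt p\,\tau/8\gtrsim s\sqrt\tau\asymp s\,(s\wedge\lambda^{-1/4}).
$$

Since $s\ge1$ in this case, this is the claimed order. ∎

### A.3 Proof of Theorem 4.6

We use the synchronous coupling and the norm of Cheng et al. (2018). Multiplying $x$ and $v$ by $\sqrt{\bar L}$ reduces the problem to $u=\bar L=1$. The regularized potential $\bar f$ is then $1$-smooth and $\kappa^{-1}$-strongly convex.

Let $(X_t,V_t)$ be the stationary solution of (1.1) for $\bar f$, driven by the Brownian motion in (3.1). Then $\mathbb E\|V_t\|^2=d$ and $\mathbb E\|\nabla\bar f(X_t)\|^2=\mathbb E\Delta\bar f(X_t)\le d$. Define

$$
a_k=x_k-X_{k\eta},\qquad w_k=v_k-V_{k\eta},\qquad e_k=(a_k,\ a_k+w_k).
$$

**Local error.** With $G(r)=(1-e^{-2r})/2$, integrating (1.1) gives

$$
X_\eta-X_0-\eta V_0-\epsilon_0^x=(G(\eta)-\eta)V_0-\int_0^\eta G(\eta-r)\nabla\bar f(X_r)\,dr,
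$$

$$
V_\eta-(1-2\eta)V_0+\eta\nabla\bar f(X_0)-\epsilon_0^v=(e^{-2\eta}-1+2\eta)V_0+\int_0^\eta\big[\nabla\bar f(X_0)-e^{-2(\eta-r)}\nabla\bar f(X_r)\big]dr.
$$

Since $\|X_r-X_0\|_{L^2}\le r\sqrt d$, these errors have $L^2$ norms at most $\frac32\eta^2\sqrt d$ and $\frac72\eta^2\sqrt d$. By stationarity, the local error $R_k$ of every step, written in the coordinates of $e_k$, satisfies $\mathbb E\|R_k\|^2\le28\eta^4d$.

**Contraction.** We can write $\nabla\bar f(x_k)-\nabla\bar f(X_{k\eta})=Ha_k$, where $H$ is symmetric and $\kappa^{-1}I\preceq H\preceq I$. For $C^2$ potentials, $H$ is an averaged Hessian. The general case follows by mollification. With $\zeta_k=g_k-\nabla\bar f(x_k)$,

$$
e_{k+1}=e_k+\eta h_k-\eta(0,\zeta_k)-R_k,\qquad h_k=(w_k,\ -w_k-Ha_k).
$$

Let $\mathcal D=\|w_k\|^2+a_k^\top Ha_k+(a_k+w_k)^\top H(a_k+w_k)$. Expanding gives

$$
2\langle e_k,h_k\rangle=-\mathcal D-w_k^\top(I-H)w_k\le-\mathcal D,\qquad\|h_k\|^2\le3\mathcal D.
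$$

For $\eta\le1/6$, it follows that

$$
\|e_k+\eta h_k\|^2\le\Big(1-\frac\eta{2\kappa}\Big)\|e_k\|^2-\frac\eta2\|w_k\|^2.
$$

**Gradient noise.** Condition on the diffusion path and the earlier indices. Then $\zeta_k$ has mean zero and second moment at most $\|x_k-\tilde x\|^2$. Put $\varrho=1-\eta/(4\kappa)$. Young's inequality with parameter $\eta/(4\kappa)$ yields

$$
\mathbb E\|e_{k+1}\|^2\le\varrho\,\mathbb E\|e_k\|^2-\frac\eta2\mathbb E\|w_k\|^2+140\kappa\eta^3d+\eta^2\mathbb E\|x_k-\tilde x\|^2. \tag{A.4}
$$

We have $x_k-\tilde x=\sum_j(\eta w_j+\eta V_{j\eta}+\epsilon_j^x)$, where $j<k$ ranges over the current epoch. Hence

$$
\mathbb E\|x_k-\tilde x\|^2\le3m\eta^2\sum_j\mathbb E\|w_j\|^2+4m^2\eta^2d.
$$

Now unroll (A.4). Since $m\eta\le\kappa$, we have $\varrho^{-m}\le4/3$. The total coefficient of $\mathbb E\|w_j\|^2$ is therefore at most $\varrho^{K-1-j}(-\eta/2+4m^2\eta^4)\le0$. This leaves

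$$
\mathbb E\|e_K\|^2\le\varrho^K\mathbb E\|e_0\|^2+560\kappa^2\eta^2d+16\kappa m^2\eta^3d.
$$

Integration by parts gives $d=\mathbb E\langle X_0,\nabla\bar f(X_0)\rangle\le\|X_0\|_{L^2}\sqrt d$. Thus $\mathbb E\|e_0\|^2=2\mathbb E\|X_0\|^2+d\le3\mathbb E\|X_0\|^2$. Regularization decreases $\mathbb E\|x\|^2$, so undoing the scaling proves the first claim.

For (4.1), choose

$$
\eta=c\min\Big\{\frac{\epsilon}{\kappa}\sqrt{\frac{\bar L}d},\ \Big(\frac{\epsilon^2\lambda}{dn^2}\Big)^{1/3}\Big\},\qquad m=n\wedge\lfloor\kappa/\eta\rfloor,\qquad K=\Big\lceil\frac{4\kappa}\eta\log\Big(2+\frac{6M}{\epsilon^2}\Big)\Big\rceil.
$$

The step-size conditions hold because $\epsilon^2\lambda\le d$. The cost is $2K+n\lceil K/m\rceil=O(K+n+nK\eta/\kappa)$, which gives (4.1). ∎

### A.4 Proof of Corollary 4.7

Let $\pi_{\lambda,b}\propto e^{-\lambda\|x-b\|^2/2}\pi$. Applying Theorem 4.2 after translation gives

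$$
\mathcal W_2(\pi,\pi_{\lambda,b})\le\sigma^2\sqrt{5\lambda d}=\delta\sigma\sqrt d/4.
$$

Since $\nabla\log(\pi_{\lambda,b}/\pi_\lambda)=\lambda b$, Lemma A.1(d) gives $\mathcal W_2(\pi_{\lambda,b},\pi_\lambda)\le\|b\|$. The total bias is thus at most $\delta\sigma\sqrt d/2$.

The identity $d=\mathbb E_\pi\langle x-b,\nabla f\rangle$ and the bound $\mathbb E_\pi\|\nabla f\|^2\le Ld$ imply $\chi\ge1$. Hence $\kappa\asymp\chi/\delta^2$. Also $M\lesssim\sigma^2d$. The first claim now follows from (4.1) with $\epsilon=\delta\sigma\sqrt d/2$.

In the symmetric case $\pi\in\mathcal P(\sigma^2I)$, and Theorem 4.3 bounds the bias by $C(\lambda\sigma^2)^{3/4}\sigma\sqrt d$. We apply (4.1) with $\kappa\asymp\chi\delta^{-4/3}$. ∎

### A.5 Proof of Theorem 4.9

**The target.** Take $f$ from (5.1). We have $\|\nabla z\|^2\le2$, $0\le\psi''\le1$ and $0\le\psi'\le\sqrt D$. The Hessian of $\sqrt{D+\|y\|^2}$ lies between $0$ and $D^{-1/2}I$. Hence $0\preceq\nabla^2f\preceq4I$ almost everywhere.

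Under the product law with potential $2\log\cosh t+\|y\|^2$, the variable $t$ is centered with variance less than $0.83$, and $y\sim\mathcal N(0,I/2)$. Also $z/\sqrt D\to\frac65-\sqrt{3/2}<0$ in probability. The density of $\pi$ relative to this product law is therefore at most $1+o(1)$. For large $d$, it follows that $\pi\in\mathcal P(I)$ and $\mathbb E_\pi\|x\|^2\ge d/4$.

**The iterates.** Put $\alpha=\gamma\eta\le1$ and $h=u\eta^2$. Since $g_k=\nabla f(x_k)$, unrolling Algorithm 1 gives

$$
x_K=N_K-h\sum_{j<K}G_{K-1-j}\nabla f(x_j),\qquad G_r=\frac{1-(1-\alpha)^r}\alpha, \tag{A.5}
$$

where $G_0=0$ and $N_K=\sum_{j<K}(G_{K-1-j}\,\eta\epsilon_j^v+\epsilon_j^x)$ is centered.

Let $\Gamma_r=r\wedge\alpha^{-1}$ and $T_K=hK\Gamma_K$. Then $\Gamma_r/2\le G_r\le\Gamma_r$. By (3.1),

$$
\mathbb E\|N_K\|^2\le2\alpha hKd\,(\Gamma_K+3^{-1/2})^2\le5T_Kd.
$$

Set $T_*=10^{-4}$, and let $K_0$ be the largest integer with $T_{K_0}\le T_*$. If $h\le T_*/4$, then $K_0\ge2$. Since $T_{K+1}\le4T_K$ for $K\ge1$, we also have $hK_0^2\ge T_{K_0}\ge T_*/4$.

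**Case I: $K\le K_0$.** Let $R=\max_{j\le K_0}\|x_j\|_{L^2}$. Since $\|\nabla f(0)\|=\sqrt D/5$, (A.5) gives

$$
R\le\sqrt{5T_*d}+T_*(\sqrt d/5+4R).
$$

Hence $R\le\sqrt D/40$ for large $d$, and $\mathcal W_2(P(x_K),\pi)\ge\sqrt d/2-\sqrt d/40$.

**Case II: $K_0<K\le K_0\sqrt D/336$.** The function $\psi'(z(x))$ is nonnegative and $\sqrt2$-Lipschitz, and it equals $\sqrt D/5$ at the origin. The bound on $R$ therefore gives $\mathbb E\psi'(z(x_j))\ge\sqrt D/7$ for $j\le K_0$. Moreover, $-\partial_tf\ge\psi'(z)-2$ everywhere.

At least $K_0/3$ indices satisfy $0\le j\le K_0/2-1$, and each of them has $G_{K-1-j}\ge\Gamma_K/4$. Taking expectations in the first coordinate of (A.5), we obtain

$$
\mathbb Et_K\ge h\Gamma_K\Big(\frac{K_0\sqrt D}{84}-2K\Big)\ge\frac{T_{K_0}\sqrt D}{168}\ge\frac{T_*\sqrt D}{672}.
$$

Since $|\mathbb E_\pi t|\le1$, the distance is again at least $c\sqrt d$. Finally $K_0\gtrsim h^{-1/2}$, so the two cases cover the stated range of $K$. ∎

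## B Proof of Technical Lemmas

Let $q(x)=\|x\|^2/2$ and $\mathcal I_r=\operatorname{Var}_{\pi_r}q$. Log-concave laws have moments of all orders. Hence, for a polynomial $\phi$, the map $r\mapsto\mathbb E_{\pi_r}\phi$ is smooth on $[0,\infty)$, with derivative $-\operatorname{Cov}_{\pi_r}(\phi,q)$. In particular,

$$
J=\lambda(\mathbb E_\pi q-\mathbb E_{\pi_\lambda}q)=\lambda\int_0^\lambda\mathcal I_r\,dr,\qquad\text{so}\qquad\int_0^\lambda\sqrt{\mathcal I_r}\,dr\le\sqrt J. \tag{B.1}
$$

For a smooth path of positive definite matrices, write $|\dot P|_P=\|P^{-1/2}\dot PP^{-1/2}\|_F$. Its square is $\operatorname{tr}\big((P^{-1}\dot P)^2\big)$, so it is unchanged by a fixed congruence. We need two auxiliary lemmas.

**Lemma B.1.** If $P_0=I$, then $\|\log P_\lambda\|_F\le\int_0^\lambda|\dot P_r|_{P_r}\,dr$. Moreover, $T=P^{1/2}$ satisfies $\|T^{-1}\dot T\|_F\le|\dot P|_P$.

**Lemma B.2.** If $x$ is log-concave with $S=\mathbb E[xx^\top]$, then $\operatorname{Var}(x^\top Nx)\le10\operatorname{tr}(NSNS)$ for every symmetric $N$.

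### B.1 Proof of Lemma A.2

We apply the log-spectrum argument of Kook and Vempala (2026) to $S_r=\mathbb E_{\pi_r}[xx^\top]$. By Lemma B.2, for every symmetric $N$,

$$
\operatorname{tr}(N\dot S_r)=-\operatorname{Cov}_{\pi_r}(x^\top Nx,q)\le\sqrt{10\,\mathcal I_r}\;\|S_r^{1/2}NS_r^{1/2}\|_F.
$$

Thus $|\dot S_r|_{S_r}\le\sqrt{10\,\mathcal I_r}$. Lemma B.1 and (B.1) then show that $W=S_0^{-1/2}S_\lambda S_0^{-1/2}$ satisfies $\|\log W\|_F\le\sqrt{10J}$.

Split $S_0=S'+S''$ into its spectral parts with eigenvalues at most $1/\lambda$ and greater than $1/\lambda$. Using $I-W\preceq-\log W$ on the first part and $I-W\preceq I$ on the second, we get

$$
J=\frac\lambda2\operatorname{tr}\big(S_0(I-W)\big)\le\frac\lambda2\|S'\|_F\sqrt{10J}+\frac\lambda2\operatorname{tr}S''\le\frac J2+\frac54\lambda^2\|S'\|_F^2+\frac\lambda2\operatorname{tr}S''.
$$

The ordered eigenvalues of $S_0$ are bounded by those of $\Sigma$. Rearranging therefore gives $J\le\frac52s^2$. ∎

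### B.2 Proof of Lemma A.3

For a symmetric matrix $N$ and a vector $e$,

$$
\langle N,P_r^{-1/2}\dot P_rP_r^{-1/2}\rangle=-\operatorname{Cov}_{\pi_r}(\Phi_r^\top N\Phi_r,q),\qquad\langle e,P_r^{-1/2}\dot\beta_r\rangle=-\operatorname{Cov}_{\pi_r}(\langle e,\Phi_r\rangle,q).
$$

Since $\nu_r$ is isotropic, Lemma A.1(a) gives $|\dot P_r|_{P_r}^2\le8\mathcal I_r$. Cauchy–Schwarz gives $\|P_r^{-1/2}\dot\beta_r\|^2\le\mathcal I_r$. The first claim now follows from Lemma B.1 and (B.1).

For the second claim, the exponential tails of isotropic log-concave marginals give $\log\mathbb E_{\rho_0}e^{t\langle e,z\rangle}\le Ct^2$ for unit $e$ and $0\le t\le c$. The variational formula for relative entropy yields $t\|\beta_\lambda\|\le J+Ct^2$. Take $t=c\wedge\sqrt J$.

For the third claim, compare both $\nu_r$ and $\nu_{r+h}$ with the image of $\rho_{r+h}$ under $\Phi_r$. Lemma A.1(b) gives

$$
\mathcal W_2(\nu_r,\nu_{r+h})\le C\sqrt{\chi^2(\pi_{r+h}\|\pi_r)}+\|\Phi_{r+h}-\Phi_r\|_{L^2(\rho_{r+h})}.
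$$

With $Z_r=\mathbb E_\pi e^{-rq}$, the divergence equals $Z_{r+2h}Z_r/Z_{r+h}^2-1=h^2\mathcal I_r+O(h^3)$.

With $T=P_r^{1/2}$, we have $\partial_r\Phi_r=-T^{-1}\dot T\,\Phi_r-T^{-1}\dot\beta_r$. By Lemma B.1,

$$
\|\partial_r\Phi_r\|_{L^2(\rho_r)}^2=\|T^{-1}\dot T\|_F^2+\|T^{-1}\dot\beta_r\|^2\le9\mathcal I_r.
$$

Therefore $\mathcal W_2(\nu_r,\nu_{r+h})\le Ch\sqrt{\mathcal I_r}+o(h)$, uniformly for $r\in[0,\lambda]$. Sum over partitions of $[0,\lambda]$ whose mesh tends to zero, and apply (B.1). ∎

### B.3 Proof of Lemma A.4

Suppose that $p\ge1$ eigenvalues are at least $a$, and project onto the span of their eigenvectors. The marginal of $\rho_0$ is an isotropic log-concave density $\mu=e^{-U}$, where we take $U$ lower semicontinuous. By Lemma A.1(c), the marginal $\mu'$ of $\rho_\lambda$ has density at most $(C_1/\sqrt a)^p$.

Put $W=U-\min U$. The Gaussian maximizes entropy for a given covariance, so $\min U\le\mathbb E_\mu U\le\frac p2\log(2\pi e)$. Consequently

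$$
\operatorname{vol}\{W\le p\}\le e^{p+\min U}\le12^p.
$$

For $t\ge1$, convexity places $\{W\le tp\}$ inside the $t$-fold dilation of $\{W\le p\}$ about a minimizer. Take $t=\sqrt a/(24C_1)$, and choose $a_0$ so that $t\ge10$. The set $E=\{W>tp\}$ then satisfies

$$
\mu'(E)\ge1-(12tC_1/\sqrt a)^p\ge1/2.
$$

On the other hand, with the origin placed at a minimizer, $W(x/2)\le W(x)/2$. This gives $\int e^{-W/2}\le2^p\int e^{-W}$, so Markov's inequality yields $\mu(E)\le2^pe^{-tp/2}$. By data processing,

$$
J\ge\mathrm{KL}(\mu'\|\mu)\ge\mu'(E)\log\frac1{\mu(E)}-\log2\ge\frac12\Big(\frac{tp}2-p\log2\Big)-\log2\ge\frac{tp}8.
$$

Hence $p\le192C_1J/\sqrt a$. ∎

### B.4 Proof of Lemma 5.1

We use the notation of (A.2), which gives $M_{\lambda/2}-M_\lambda\ge\lambda F^2/12$. Let $R=(M_{\lambda/2}+M_\lambda)/2$, and define

$$
E_0=\{Q\ge R+\lambda F^2/48\},\qquad E_1=\{Q\le R-\lambda F^2/48\}.
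$$

By Chebyshev's inequality, both $\mathsf N_{\lambda/2}(E_0)$ and $\mathsf N_\lambda(E_1)$ are at least $1-1152/\bar s^2\ge1/2$. Since $|U_0-U_1|\le\bar s^2/96$, the maximum defining $f$ is attained by its first argument on $\mathcal K\times E_0$ and by its second on $\mathcal K\times E_1$.

A constant multiple of $e^{-f}$ is thus bounded by the density of $\mu_0\otimes\mathsf N_{\lambda/2}$, with equality on $\mathcal K\times E_0$. Its total mass is at least $1/2$. This proves the first property, with $\mathsf N=\mathsf N_{\lambda/2}$.

Likewise, a constant multiple of $e^{-f-\lambda\|x\|^2/2}$ is bounded by the density of $\mu_1\otimes\mathsf N_\lambda$, with equality on $\mathcal K\times E_1$. Its total mass is at most $1$, and its $t$-marginal is at least $\mu_1/2$. This proves the second property. ∎

### B.5 Proof of Lemma A.5

Let $Y=x+\sqrt\omega Z$. Its law is log-concave by Prékopa's theorem, and $\mathbb E[YY^\top]\preceq5\Sigma$. The Hessian of its potential is $I/\omega-\operatorname{Cov}(x\mid Y)/\omega^2\preceq I/\omega$. Dividing $Y$ by $\sqrt5$ gives the first two claims.

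Regularizing $\hat\pi$ multiplies the joint density of $(x,Y)$ by $e^{-\lambda\|Y\|^2/10}$. The last claim then follows from the identity

$$
\frac{\|Y-x\|^2}{2\omega}+\frac{\lambda\|Y\|^2}{10}=\frac{\|Y-\alpha x\|^2}{2\alpha\omega}+\frac{\lambda'\|x\|^2}2.\qquad∎
$$

## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma B.1

We have

$$
\frac d{dr}\|\log P\|_F^2=2\langle\log P,\ P^{-1/2}\dot PP^{-1/2}\rangle\le2\|\log P\|_F\,|\dot P|_P.
$$

Integrating gives the first claim.

For the second, use $\dot P=\dot TT+T\dot T$ in a basis where $P=\operatorname{diag}(a_i)$. Then

$$
|(T^{-1}\dot T)_{ij}|=\frac{|\dot P_{ij}|}{\sqrt{a_i}(\sqrt{a_i}+\sqrt{a_j})}\le\frac{|\dot P_{ij}|}{\sqrt{a_ia_j}}.
$$

Square and sum over $i,j$. ∎

### C.2 Proof of Lemma B.2

Let $b$ and $A$ be the mean and covariance of $x$. Expand $x^\top Nx$ about $b$ and apply Lemma A.1(a) to the quadratic part. This gives

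$$
\sqrt{\operatorname{Var}(x^\top Nx)}\le\sqrt8\,\sqrt{\operatorname{tr}(NANA)}+\sqrt2\,\sqrt{2b^\top NANb}.
$$

By Cauchy–Schwarz, the square of the right-hand side is at most $10\,[\operatorname{tr}(NANA)+2b^\top NANb]$. The bracket equals $\operatorname{tr}(NSNS)-(b^\top Nb)^2$, which proves the lemma. ∎
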